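\documentclass{article}
\usepackage{booktabs}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\Ought}{Ought}
\newcommand{\str}{\mathrm{str}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pes}{\mathrm{pes}}
\newcommand{\two}{\mathrm{two}}
\newcommand{\N}{\mathbb N}

\title{Four readings of ``ought'': the maximal non-explosive extensions of Carmo and Jones' axiom 5(b)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a system of axioms for conditional obligation \emph{explosive} if it forces a dilemma, or an inconsistency, from some oughts that all agree with one ranking of finitely many worlds. We consider arbitrary systems in the format of Carmo and Jones (universal conditions written with union, intersection and set difference) that include their axiom 5(b). Using Ramsey theory, we prove that such a system avoids explosion if and only if it is sound for one of four readings of ``ought'': strict, optimistic, pessimistic or two-sided.

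Exactly four of these non-explosive systems are maximal. We axiomatize each of them finitely and classify its finite models. We also show that deciding whether a finite system including 5(b) explodes is NP-complete, and determine which subsets of Carmo and Jones' own axioms explode.
\end{abstract}

\section{Introduction}

In the semantics of Carmo and Jones \cite{CJ97,CJ02,CJ13,CJ22}, a function $\ob$ assigns to each context the propositions that are obligatory there. Their axioms for $\ob$ have been revised several times, and Kjos-Hanssen has found anomalies in successive versions \cite{KH96,KH17,KH26}. The most recent one turns harmless assumptions about grades into a duty to get the worse of two grades. The first problem posed in \cite{KH26} is to assess the adequacy of subsystems of the 1997 system, and of similar systems.

We settle this problem for one criterion of adequacy: oughts that agree with a single ranking should never force a dilemma. We treat at once all sets of universal axioms in the language of Carmo and Jones, assuming only their axiom 5(b). Such a system meets the criterion exactly when it is sound for one of four simple readings of ``ought'' (Theorem~\ref{main}). A future proposal in this format can therefore be tested one axiom at a time, with no need to examine how its axioms interact.

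We then describe the four maximal systems and their finite models, and apply the test to the published axioms. Proofs are in the appendices.

\section{The four readings}

A \emph{frame} is a nonempty set $W$ of worlds with a function $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$. \emph{Terms} are built from set variables and $\emptyset$ using $\cup$, $\cap$ and $\setminus$. An \emph{axiom} is the universal closure of a Boolean combination of formulas $s=t$ and $s\in\ob(t)$, where $s,t$ are terms. A \emph{system} is any set of axioms, and its \emph{models} are the frames satisfying it.

All eight conditions of Carmo and Jones collected in \cite{KH26} are axioms in this sense.
\begin{itemize}
\item 5(a): $\emptyset\notin\ob(X)$.
\item 5(b): $X\cap Y=X\cap Z\ \Rightarrow\ (Y\in\ob(X)\Leftrightarrow Z\in\ob(X))$.
\item 5(c$^-$): $Y,Z\in\ob(X),\ X\cap Y\cap Z\ne\emptyset\ \Rightarrow\ Y\cap Z\in\ob(X)$.
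\item 5(c): $Y,Z\in\ob(X)\ \Rightarrow\ Y\cap Z\in\ob(X)$.
\item 5(d): $Y\subseteq X\subseteq Z,\ Y\in\ob(X)\ \Rightarrow\ (Z\setminus X)\cup Y\in\ob(Z)$.
\item 5(e): $Y\subseteq X,\ Z\in\ob(X),\ Y\cap Z\ne\emptyset\ \Rightarrow\ Z\in\ob(Y)$.
\item 5(f): $X\in\ob(Y),\ X\in\ob(Z)\ \Rightarrow\ X\in\ob(Y\cup Z)$.
\item 5(g): $Y\in\ob(X),\ Z\in\ob(Y),\ X\cap Y\cap Z\ne\emptyset\ \Rightarrow\ Y\cap Z\in\ob(X)$.
\end{itemize}
Following \cite{KH26}, a frame satisfies $\Ought(A\mid B)$ when $A\in\ob(X)$ for every $X\subseteq B$ that meets $A$.

\paragraph{The test.}
A referee can send a report in any of the months $1,\dots,n$, and earlier is better. For each $i$, the report ought to be in by month $i$. Given that the months before $i$ have been missed, it ought to come in month $i$. Here contrary-to-duty obligations are nested to any depth, but however late the referee is, they do not conflict. An adequate logic should not make them conflict.

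A \emph{scale} is a finite nonempty set of worlds with a linear order, in which smaller means better. Up to isomorphism it is $[n]=\{1,\dots,n\}$.

\begin{definition}\label{explosion}
$\Ought(A\mid B)$ \emph{agrees} with a scale if every world in $A\cap B$ is better than every world in $B\setminus A$. A \emph{dilemma} is a pair $Y,Z\in\ob(X)$ with $X\cap Z=X\setminus Y$.

A system $T$ \emph{explodes} if there are a scale $W$ and a set of oughts agreeing with it such that every model of $T$ on $W$ satisfying these oughts has a dilemma. This includes the case that there is no such model.
\end{definition}

Rankings with ties or incomparable worlds would give the same notion, since a strict partial order extends to a linear one. A non-explosive system is free to allow dilemmas when its premises really conflict.

The anomaly of \cite{KH26} is an explosion in this sense. There, axioms 5(b)(e)(f) are applied to oughts about the grades A, B, C, D, and they make C obligatory in the context ``B or C''. The agreeing ought that B is obligatory in this context completes the dilemma.

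\paragraph{Ways to pass it.}
\begin{definition}\label{readings}
Each of the following four \emph{readings} turns a scale into a frame. In all four, $Y\notin\ob(X)$ when $X\cap Y=\emptyset$. When $X\cap Y\neq\emptyset$, we put $Y\in\ob(X)$ under exactly the following condition.
\begin{itemize}
\item \emph{Strict} ($\str$): every world in $X\cap Y$ is better than every world in $X\setminus Y$.
\item \emph{Optimistic} ($\opt$): $Y$ contains the best world of $X$.
\item \emph{Pessimistic} ($\pes$): $Y$ omits the worst world of $X$, or else $X\subseteq Y$.
\item \emph{Two-sided} ($\two$): both of the last two conditions hold.
\end{itemize}
An axiom or system is \emph{sound} for a reading if it holds under that reading on every scale.
\end{definition}

Our main result says that nothing else is needed.

\begin{theorem}\label{main}
Let $T$ be a system that includes 5(b). Then $T$ does not explode if and only if it is sound for at least one of the four readings.
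\end{theorem}

The substance is in ``only if''. The frames showing that $T$ does not explode may be arbitrary, and unrelated for different scales. They might compare expected utilities, or count worlds. Still, one of the four readings satisfies all of $T$.

\paragraph{Classification.}
Write $A\succ B$ when $A$ and $B$ are disjoint and nonempty and $A\in\ob(A\cup B)$. We omit braces around singletons. Consider the following axioms. In (Left), (Right), (Tot) and (Tr) the variables range over pairwise disjoint nonempty sets, and in (Int) they are unrestricted.
\begin{itemize}
\item (Base): 5(a), 5(b), and $X\in\ob(X)$ for $X\ne\emptyset$.
\item (Left): $A\cup B\succ C$ iff $A\succ C$ and $B\succ C$.
\item (Right): $A\succ B\cup C$ iff $A\succ B$ and $A\succ C$.
\item (Tot): exactly one of $A\succ B$ and $B\succ A$ holds.
\item (Tr): if $A\succ B$ and $B\succ C$ then $A\succ C$.
\item (Int): if $A\succ B$ and $A'\succ B'$ then $A\succ B'$ or $A'\succ B$.
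\end{itemize}
A model of (Base) is determined by $\succ$. Say that a pair of linear orders $<_1,<_2$ \emph{represents} a finite such model if, for disjoint nonempty $A$ and $B$,
\[
A\succ B\iff \min\nolimits_1(A\cup B)\in A\ \text{ and }\ \min\nolimits_2(A\cup B)\in B.
\]
Our last axiom is the following.
\begin{itemize}
\item (Six): whenever at most six disjoint nonempty sets are treated as single worlds, the relation $\succ$ on their unions is represented by a pair of linear orders.
\end{itemize}
It is an axiom in our sense, because the choice of orders is a finite disjunction.

\begin{theorem}\label{four}
Among the non-explosive systems that include 5(b), exactly four are maximal, and every other one is contained in one of them. They are the sets of consequences of the following finite systems.
\begin{enumerate}
\item $T_{\str}$: (Base), (Left), (Right), (Int). Its finite models are given by the interval orders $\lhd$, with $A\succ B$ iff $a\lhd b$ for all $a\in A$ and $b\in B$.
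\item $T_{\opt}$: (Base), (Tot), (Tr), (Right). Its finite models are given by the linear orders, with $A\succ B$ iff $\min A<\min B$.
\item $T_{\pes}$: (Base), (Tot), (Tr), (Left). Its finite models are given by the linear orders, with $A\succ B$ iff $\max A<\max B$.
\item $T_{\two}$: (Base), (Six). Its finite models are those represented by a pair of linear orders.
\end{enumerate}
For each reading $\rho$, the consequences of $T_\rho$ are exactly the axioms sound for $\rho$.
\end{theorem}

\paragraph{Testing a proposal.}
By Theorem~\ref{main}, all that matters about an axiom is the set of readings for which it is sound. In particular, any explosive system including 5(b) has an explosive subsystem consisting of 5(b) and at most four other axioms.

Table~\ref{table} gives these sets for the published axioms and for two other natural ones. The first restricts 5(f) to obligations that can be violated. The second says that two such obligations can be violated together.
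\begin{itemize}
\item (F): $X\in\ob(Y),\ X\in\ob(Z),\ Y\not\subseteq X,\ Z\not\subseteq X\ \Rightarrow\ X\in\ob(Y\cup Z)$.
\item (V): $Y,Z\in\ob(X),\ X\not\subseteq Y,\ X\not\subseteq Z\ \Rightarrow\ X\not\subseteq Y\cup Z$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & strict & optimistic & pessimistic & two-sided\\
\midrule
5(a), 5(b), 5(c$^-$) & yes & yes & yes & yes\\
5(c) & yes & yes & no & yes\\
5(d), 5(f) & no & yes & no & no\\
5(e), 5(g) & yes & no & no & no\\
(F) & no & yes & yes & yes\\
(V) & yes & no & yes & yes\\
\bottomrule
\end{tabular}
\caption{Soundness. Each entry applies separately to each axiom in its row.}\label{table}
\end{table}

For example, the system 5(b), 5(c), (F), (V) does not explode, and only the two-sided reading accounts for this. For the published axioms we obtain the following.

\begin{theorem}\label{published}
\begin{enumerate}
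\item A subset of the eight axioms of Carmo and Jones explodes if and only if it contains at least one of 5(d), 5(f) and at least one of 5(e), 5(g).
\item A system including 5(b) and one of 5(d), 5(f) avoids explosion if and only if it follows from $T_{\opt}$.
\item A system including 5(b) and one of 5(e), 5(g) avoids explosion if and only if it follows from $T_{\str}$.
\end{enumerate}
\end{theorem}

Definition~\ref{explosion} by itself gives only a semi-decision procedure: try longer and longer scales. The classification gives an algorithm.

\begin{theorem}\label{np}
Deciding whether a finite system including 5(b) explodes is NP-complete.
\end{theorem}

\paragraph{The limits of the classification.}
Axiom 5(b) is needed, and so is the fact that the axioms do not name $W$. It also matters that the test admits nested oughts in one context, such as ``by month 1'' together with ``by month 2''. Approach II of \cite{KH17}, which allows essentially one obligation per context, does not accommodate these.

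\begin{theorem}\label{limits}
There are $2^{\aleph_0}$ maximal non-explosive systems after any one of the following changes to the setting of Theorem~\ref{four}:
\begin{enumerate}[(i)]
\item systems need not include 5(b);
\item terms may contain a constant for $W$;
\item Definition~\ref{explosion} admits only the oughts $\Ought(\{i\}\mid\{i,\dots,n\})$ on $[n]$.
\end{enumerate}
\end{theorem}

\paragraph{Earlier work.}
The ingredients of the four readings are familiar. The optimistic reading goes back to Hansson \cite{Han69} and is an instance of approach I of \cite{KH17}. Comparisons of propositions by their best and worst worlds are studied systematically by Kaci and van der Torre \cite{KT08}. Gabbay and Schlechta \cite{GS10} analyze the 2002 system of Carmo and Jones in preferential terms. That 5(e) clashes with 5(d) and with 5(f), given 5(b), is due to Kjos-Hanssen \cite{KH17,KH26}. These works concern particular axioms or semantics. What is new here is that four readings suffice for all systems including 5(b). Maximality with respect to mere consistency is a different question, studied for conditional logics in \cite{RW26}.

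In social choice theory, Kannai and Peleg \cite{KP84} derived from two specific axioms that only the best and worst elements of a set matter. Geist and Endriss \cite{GE11} used preservation under substructures to search for impossibility theorems on domains of fixed size.

The idea of passing from large models of universal sentences to homogeneous ones is Ramsey's \cite{Ram30}. Here that step uses the Milliken--Taylor theorem \cite{Mil75,Tay76} and leaves a continuum of candidates. The main work is to reduce these to four, by interleaving worlds and applying a theorem of Deuber \cite{Deu73}.

\section{Conclusion}
In the format of Carmo and Jones, with 5(b), a system passes our test exactly when it is a fragment of one of four finitely axiomatized logics. Passing the test is only one aspect of adequacy, and we do not claim that every axiom of a maximal system is desirable. Two questions remain open.
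\begin{itemize}
\item How long a scale can be needed before a finite system of a given size explodes? Our proof gives no useful bound, although the decision procedure does not need one.
\item What are the modal logics of actual and ideal obligation obtained by using the four systems in the full semantics of \cite{CJ13}?
\end{itemize}

\section{Acknowledgments}
The problem, and the example on which Definition~\ref{explosion} is modeled, come from \cite{KH26}. Unlike the results of that paper, ours have not been checked in a proof assistant.

\appendix
\section{Details of the characterization of non-explosive systems}

Throughout, $\N=\{1,2,\dots\}$.

A frame on a scale satisfies all agreeing oughts exactly when it contains every obligation of the strict reading. Indeed, agreeing oughts demand only strict obligations, and each strict obligation $Y\in\ob(X)$ is demanded by the agreeing $\Ought(Y\mid X)$. Call such a frame \emph{faithful} if it also has no dilemma. Thus a system is non-explosive if and only if it has a faithful model on every $[n]$. Each of the four readings is faithful.

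A faithful model of 5(b) satisfies (Base). It has $X\in\ob(X)$ for $X\neq\emptyset$, so $\emptyset\in\ob(X)$ would create a dilemma, and $\emptyset\in\ob(\emptyset)$ is a dilemma by itself. Its relation $\succ$ is asymmetric.

\begin{definition}
Let $S_1,\dots,S_n$, with $n\ge1$, be disjoint nonempty sets of worlds of a frame, and put $h(I)=\bigcup_{i\in I}S_i$. The \emph{minor} with \emph{blocks} $S_1,\dots,S_n$ is the frame on $[n]$ in which $J$ is obligatory in context $I$ iff $h(J)\in\ob(h(I))$.
\end{definition}

The blocks may interleave, and may be listed in any order.

\begin{lemma}\label{minors}
An axiom holds in a frame if and only if it holds in all of its minors.
\end{lemma}
\begin{proof}
The map $h$ is injective and preserves $\emptyset,\cup,\cap,\setminus$, so it preserves and reflects quantifier-free formulas. Any finitely many sets lie in the range of some such $h$: take as blocks the atoms of the Boolean algebra they generate.
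\end{proof}

For disjoint nonempty $A,B\subseteq[n]$, list $A\cup B$ in increasing order. Let $\alt(A,B)$ be the number of times the list passes from one of the two sets to the other.

\begin{definition}
For $\chi:\N\to\{-1,0,1\}$, let $F_\chi(n)$ be the model of (Base) on $[n]$ such that, for disjoint nonempty $A,B$ with $\min A<\min B$,
\[
A\succ B\iff\chi(\alt(A,B))=1,\qquad B\succ A\iff\chi(\alt(A,B))=-1.
\]
It depends only on $\chi(1),\dots,\chi(n-1)$.
\end{definition}

\begin{lemma}\label{eight}
Let $\alpha\in\{-1,1\}$. If $\chi=(\alpha,0,0,\dots)$, then $F_\chi(n)$ is isomorphic to the strict reading on $[n]$. If $\chi=(\alpha,\beta,\alpha,\beta,\dots)$, it is isomorphic to the optimistic, pessimistic or two-sided reading, according as $\beta$ is $1$, $-1$ or $0$.
\end{lemma}
\begin{proof}
Let $\min A<\min B$. Then $\alt(A,B)=1$ iff $\max A<\min B$, and $\alt(A,B)$ is odd iff $\max A<\max B$. This proves the case $\alpha=1$. Reversing $[n]$ preserves $\alt$, and changes which set comes first exactly when $\alt$ is odd. So reversal replaces $\chi(m)$ by $(-1)^m\chi(m)$, which gives the case $\alpha=-1$.
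\end{proof}

A \emph{block sequence} is a sequence of finite nonempty sets $E_1,\dots,E_k\subseteq\N$ with $\max E_i<\min E_{i+1}$ for all $i<k$. We use the following finite form of the Milliken--Taylor theorem. It follows from the usual form by treating the lengths one after another and applying compactness.

\begin{theorem*}[Milliken \cite{Mil75}, Taylor \cite{Tay76}]
For all $n,d$ there is an $N$ with the following property. For every $d$-coloring of the block sequences in $[N]$ of length at most $n$, there is a block sequence $S_1,\dots,S_n$ in $[N]$ such that the color of a block sequence whose terms are unions of the $S_i$ depends only on its length.
\end{theorem*}

\begin{lemma}[proof uses Lemma~\ref{minors}]\label{homogeneous}
If $T$ includes 5(b) and does not explode, there is a $\chi$ with $\chi(1)=1$ such that every $F_\chi(n)$ is a model of $T$.
\end{lemma}
\begin{proof}
Fix $n\ge2$, take $N$ as above for three colors, and take a faithful model of $T$ on $[N]$. Given a block sequence, let $U$ be the union of its odd-numbered terms and $V$ the union of its even-numbered terms. Color it $1$ if $U\succ V$, color it $-1$ if $V\succ U$, and color it $0$ otherwise. This is well defined by asymmetry.

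Take $S_1,\dots,S_n$ from the theorem. For $1\le m<n$, let $\chi_n(m)$ be the common color for length $m+1$. Faithfulness gives $\chi_n(1)=1$.

Let $A,B\subseteq[n]$ be disjoint and nonempty, with $\min A<\min B$. Cut the increasing list of $A\cup B$ into maximal runs lying in $A$ or in $B$. The images of the runs under $h$ form a block sequence of length $\alt(A,B)+1$, with $U=h(A)$ and $V=h(B)$. Hence the minor with blocks $S_i$ is $F_{\chi_n}(n)$, and this is a model of $T$.

By K\"onig's lemma there is a $\chi$ such that, for each $n\geq2$, it agrees on $[n-1]$ with some $\chi_{n'}$, where $n'\ge n$. Then $F_\chi(n)$ is a minor of $F_{\chi_{n'}}(n')$, and so is $F_\chi(1)$.
\end{proof}

It remains to find one of the four readings as a minor of some $F_\chi(N)$. We describe minors by words.

Call a word $w$ over $[n]$ \emph{normal} if every letter occurs and the first occurrences come in the order $1,\dots,n$. For disjoint nonempty $A,B\subseteq[n]$, delete from $w$ the letters outside $A\cup B$. Let $\alt_w(A,B)$ count the passages between $A$ and $B$ in what remains. Let $F_\chi[w]$ be the minor of $F_\chi(|w|)$ whose $i$th block is the set of positions of the letter $i$. If $w$ is normal and $\min A<\min B$, then in $F_\chi[w]$
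\begin{equation}\label{wordrule}
A\succ B\iff\chi(\alt_w(A,B))=1,\qquad B\succ A\iff\chi(\alt_w(A,B))=-1.
\end{equation}
Let $\varepsilon(m)$ be $1$ for odd $m$ and $0$ for even $m$.

\begin{lemma}\label{words}
Let $v$ be a normal word and let $p>q\ge0$ be integers. For $i<j$ in $[n]$ let $x_{ij}\ge0$ be an integer, and suppose that $ij$ occurs as two consecutive letters of $v$ whenever $x_{ij}>0$. Then there is a normal word $w$ such that, for all disjoint nonempty $A,B\subseteq[n]$,
\[
\alt_w(A,B)=p\,\alt_v(A,B)+q\,\varepsilon(\alt_v(A,B))+2\sum x_{ij}.
\]
The sum is over the pairs $i<j$ with one member in $A$ and the other in $B$.
\end{lemma}
\begin{proof}
Concatenate $p$ copies of $v$, each written forwards or backwards, the first one forwards. Choose the directions so that exactly $q$ of the $p-1$ junctions join copies with the same direction.

Delete the letters outside $A\cup B$. Each copy contributes $\alt_v(A,B)$ passages. At a junction where the direction changes, two equal letters meet. At any other junction, the first and last surviving letters of $v$ meet, and these lie on different sides exactly when $\alt_v(A,B)$ is odd. This gives the first two terms.

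Now, in the concatenated word, for each pair with $x_{ij}>0$ in turn, replace one occurrence of $ij$ by $(ij)^{x_{ij}+1}$. The word remains normal, and every pair of consecutive letters that occurred before still occurs. The count rises by $2x_{ij}$ if one of $i,j$ is in $A$ and the other in $B$, and is unchanged otherwise.
\end{proof}

Fix $\chi$ with $\chi(1)=1$, and put $D=\{m\mid\chi(m)\ne0\}$. A subset of $\N$ is \emph{thick} if it contains arbitrarily long intervals. The set $D$ is \emph{piecewise syndetic} if, for some $g\in\N$, the set
\[
D_g=\{x\in\N\mid x+t\in D\text{ for some }0\le t<g\}
\]
is thick. The next two lemmas treat the two possibilities.

\begin{lemma}[proof uses Lemmas~\ref{eight} and~\ref{words}]\label{sparse}
If $D$ is not piecewise syndetic, then for each $n\ge2$ some $F_\chi[w]$ is isomorphic to the strict reading on $[n]$.
\end{lemma}
\begin{proof}
It suffices to find $p>q\ge0$ with
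\begin{equation}\label{avoid}
p+q\in D,\qquad pm+q\varepsilon(m)\notin D\quad(2\le m\le n).
\end{equation}
Indeed, apply Lemma~\ref{words} with $v=12\cdots n$ and all $x_{ij}=0$. By \eqref{wordrule} we get $F_\chi[w]=F_{(\alpha,0,0,\dots)}(n)$ with $\alpha=\chi(p+q)\neq0$, and Lemma~\ref{eight} applies.

The set $D$ contains $1$. If it is finite, take $p=\max D$ and $q=0$. Suppose then that it is infinite.

No $D_g$ is thick. So for each $\ell$ there is an $f(\ell)$ such that every interval of $f(\ell)$ positive integers contains $n\ell$ consecutive integers outside $D$. Consider an arithmetic progression of $f(\ell)$ positive integers whose difference has absolute value between $1$ and $n$. The interval it spans contains such a gap, so the progression has $\ell$ consecutive terms outside $D$.

Let $K$ be the result of applying $f$ to $1$ a total of $n-1$ times, and choose $k\in D$ with $k>2K$. For $0\le q<K$ put $p=k-q$, so that $p>q$ and $p+q\in D$. For fixed $m\in\{2,\dots,n\}$, the positive integers
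\[
pm+q\varepsilon(m)=km-(m-\varepsilon(m))\,q
\]
form an arithmetic progression in $q$, and $2\le m-\varepsilon(m)\le n$. Hence any interval of $f(\ell)$ values of $q$ has a subinterval of $\ell$ values on which this progression avoids $D$. Shrink the interval $\{0,\dots,K-1\}$ in this way for $m=2,\dots,n$ in turn. The remaining value of $q$ satisfies \eqref{avoid}.
\end{proof}

For $r,K,c\in\N$, an \emph{$(r,K,c)$-set} is a set of positive integers of the form
\[
\Big\{cs_j+\sum_{i<j}\lambda_is_i\ \Big|\ 0\le j\le r,\ \lambda_i\in\mathbb Z,\ |\lambda_i|\le K\Big\},
\]
with generators $s_0,\dots,s_r\in\N$.

\begin{theorem*}[Deuber \cite{Deu73}; see also {\cite[Theorem 1.4]{BJM17}}]
For all $r,K,c,d$ there are $r',K',c'$ such that every $d$-coloring of an $(r',K',c')$-set has a monochromatic subset that is an $(r,K,c)$-set.
\end{theorem*}

A thick set contains an $(r',K',c')$-set for all $r',K',c'$. To see this, choose $s_0,s_1,\dots$ successively so that it contains the interval with center $c's_j$ and radius $K'\sum_{i<j}s_i$. Therefore every finite coloring of a thick set has a monochromatic $(r,K,1)$-set, for all $r$ and $K$.

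\begin{lemma}[proof uses Lemmas~\ref{eight} and~\ref{words}]\label{dense}
If $D$ is piecewise syndetic, then for each $n\ge2$ some $F_\chi[w]$ is isomorphic to the optimistic, pessimistic or two-sided reading on $[n]$.
\end{lemma}
\begin{proof}
Let $v$ be a word that begins and ends with $12\cdots n$ and contains every $ij$, for $i<j$, as consecutive letters. Put $K=|v|$, so that always $\alt_v(A,B)\le K$. The first and last letters of $v$ lying in $A\cup B$ are its least and greatest elements. Hence
\[
\alt_v(A,B)\equiv\alt(A,B)\pmod 2.
\]
List the pairs $i<j$ as $e_1,\dots,e_r$.

Choose $g$ with $D_g$ thick. Then $E=\{z\in\N\mid 2gz\in D_g\}$ is thick too. Color $z\in E$ by the triple
\[
\big(t,\ \chi(2gz+t),\ \chi(2gz)\big),
\]
where $t\in\{0,\dots,g-1\}$ is least with $2gz+t\in D$. Take a monochromatic $(r,K,1)$-set $H\subseteq E$, with generators $s_0,\dots,s_r$ and color $(t,\alpha,\beta)$. Then $\alpha\ne0$.

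Apply Lemma~\ref{words} with $p=2gs_0$, $q=t$ and $x_{e_j}=gs_j$. This is allowed since $t<g<p$. Given disjoint nonempty $A,B$, let $J$ be the set of $j$ such that $e_j$ has one member in $A$ and one in $B$. Then
\[
\alt_w(A,B)=2gz+t\,\varepsilon(\alt(A,B)),\qquad\text{where } z=\alt_v(A,B)\,s_0+\sum_{j\in J}s_j.
\]
Since $J\neq\emptyset$, the last generator occurring in $z$ has coefficient $1$. All other coefficients lie between $0$ and $K$, so $z\in H$. Thus $\chi(\alt_w(A,B))$ is $\alpha$ when $\alt(A,B)$ is odd and $\beta$ when it is even. By \eqref{wordrule}, $F_\chi[w]=F_{(\alpha,\beta,\alpha,\beta,\dots)}(n)$, and Lemma~\ref{eight} applies.
\end{proof}

We can now prove Theorem~\ref{main}.

\begin{theorem*}[proof uses Lemmas~\ref{minors}, \ref{homogeneous}, \ref{sparse} and~\ref{dense}]
A system including 5(b) is non-explosive if and only if it is sound for one of the four readings.
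\end{theorem*}
\begin{proof}
The readings are faithful, so a system sound for one of them does not explode.

Conversely, let $T$ include 5(b) and be non-explosive, and take $\chi$ from Lemma~\ref{homogeneous}. Every $F_\chi[w]$ is a model of $T$ by Lemma~\ref{minors}. By Lemmas~\ref{sparse} and~\ref{dense}, for each $n\ge2$ one of the four readings on $[n]$ is a model of $T$. Some one reading serves for infinitely many $n$. A reading on a shorter scale is a minor of the same reading on a longer scale, so $T$ is sound for that reading.
\end{proof}

\section{Details of the classification and its applications}

\begin{lemma}\label{six}
A finite model of (Base) satisfies (Six) if and only if it is represented by a pair of linear orders.
\end{lemma}
\begin{proof}
In a represented frame, write $A<_iB$, for disjoint nonempty sets, when $\min_i(A\cup B)\in A$. Then $A\succ B$ iff $A<_1B$ and $B<_2A$. Comparing blocks in this way represents every minor, so (Six) holds.

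We note a rigidity property of represented frames. The two orders disagree on $A,B$ exactly when $A\succ B$ or $B\succ A$. Moreover, if $a\succ b$ and $C$ is a nonempty set containing neither $a$ nor $b$, then $a<_1b$, $b<_2a$, and
\[
a<_1C\iff a\succ\{b\}\cup C,\qquad b<_2C\iff\{a\}\cup C\succ b.
\]
So $\succ$ determines all comparisons among $a$, $b$ and $C$ in both orders.

Now let a finite frame satisfy (Base) and (Six). A \emph{chart} is a family of at most six disjoint nonempty blocks together with a representation of their minor. When listing blocks we discard empty sets and repetitions. Call a world $x$ \emph{anchored} if $x\succ x'$ or $x'\succ x$ for some world $x'$, and fix such a \emph{partner} $x'$. Call the other worlds \emph{free}.

\emph{Construction of the orders.}
Let $x$ be anchored and let $C$ be a nonempty set not containing $x$. Consider the charts in which $\{x\}$ and $\{x'\}$ are blocks and $C$ is a union of blocks. Such charts exist. By rigidity, applied to $C\setminus\{x'\}$ if this is nonempty, they all give $x<_iC$ the same truth value. Take this value as the definition of $x<_iC$. Splitting $C$ into two parts requires at most four blocks, so induction on $|C|$ gives
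\begin{equation}\label{pointwise}
x<_iC\iff x<_iy\text{ for all }y\in C.
\end{equation}
For $x$ anchored and $y$ free, put $y<_ix$ iff not $x<_iy$.

We have now compared any two worlds that are not both free. The comparison agrees with every chart in which these worlds, and the partners of the anchored ones, are singleton blocks. Three worlds and their partners fit in one chart. Hence $<_i$ is a linear order on each set of at most three worlds of which at most one is free.

It follows that $<_i$ linearly orders the anchored worlds, and that the anchored predecessors of a free world $y$ form an initial segment $P(y)$. This set is the same for $i=1,2$, because $y$ is not $\succ$-comparable with any world. List the free worlds so that $P(y)$ weakly increases, and use this list to compare them in both orders. We obtain two linear orders on $W$, which can disagree only on pairs of anchored worlds.

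\emph{The orders represent the frame.}
Let $A,B$ be disjoint and nonempty, and put $X=A\cup B$.

Suppose that $a=\min_1X\in A$ and $b=\min_2X\in B$. The orders disagree on $a,b$, so both are anchored. By \eqref{pointwise}, $a<_1B$ and $b<_2A$. Take a chart whose blocks are the singletons of $a,a',b,b'$, the rest of $A$, and the rest of $B$. The same two comparisons hold in this chart, so $A\succ B$.

Conversely, suppose $A\succ B$. Choose a minimal $A_0\subseteq A$ with $A_0\succ X\setminus A_0$. If $A_0$ splits into nonempty parts $A_1,A_2$, take a chart with blocks $A_1$, $A_2$, $X\setminus A_0$. Its $<_2$-least block is $X\setminus A_0$, and its $<_1$-least block is some $A_j$. Then $A_j\succ X\setminus A_j$, contrary to minimality. So there is an $a\in A$ with $a\succ X\setminus\{a\}$. Symmetrically, there is a $b\in B$ with $X\setminus\{b\}\succ b$.

Therefore, in every chart in which $\{a\}$ and $\{b\}$ are blocks and $X$ is a union of blocks,
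\[
a<_1X\setminus\{a\}\qquad\text{and}\qquad b<_2X\setminus\{b\}.
\]
A chart with at most three blocks shows that $a\succ b$, so $a$ and $b$ are anchored. A chart that also has their partners as blocks, at most five blocks in all, shows that the displayed comparisons hold as we defined them. By \eqref{pointwise}, $\min_1X=a\in A$ and $\min_2X=b\in B$.
\end{proof}

\begin{lemma}[proof uses Lemmas~\ref{minors} and~\ref{six}]\label{finitemodels}
For each reading $\rho$, the finite models of $T_\rho$ are as described in Theorem~\ref{four}. Up to isomorphism they are exactly the minors of the reading $\rho$ on scales.
\end{lemma}
\begin{proof}
Under the first three readings, $A\succ B$ means respectively $\max A<\min B$, $\min A<\min B$ and $\max A<\max B$. The soundness of the corresponding axioms follows directly. For (Int), if $\max A<\min B'$ fails, then $\max A'<\min B'\le\max A<\min B$. The two-sided reading is represented by the order of the scale and its reverse. So all minors of $\rho$ are models of $T_\rho$.

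It remains to show that each finite model has the stated form, and that each frame of that form is a minor of $\rho$.

\emph{Strict.} By (Left) and (Right), $A\succ B$ iff $a\succ b$ for all $a\in A$, $b\in B$. On worlds, $\succ$ is irreflexive and satisfies (Int), which is the definition of an interval order. By \cite{Fis70}, for every finite interval order $\lhd$ there are closed real intervals $[l_x,r_x]$ with $x\lhd y$ iff $r_x<l_y$. Enlarging them slightly, we may assume that all the endpoints are distinct. The endpoints form a scale, and the blocks $\{l_x,r_x\}$ give the required minor.

\emph{Optimistic and pessimistic.} By (Tot) and (Tr), the relation $\succ$ on worlds is a linear order, which we write as $<$. Given (Right) and (Tot), we have $A\cup B\succ C$ iff $A\succ C$ or $B\succ C$. So $A\succ B$ iff some $a\in A$ precedes all of $B$, that is, iff $\min A<\min B$. Dually, (Left) and (Tot) give $A\succ B$ iff $\max A<\max B$. In either case the frame is the reading itself on a scale.

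\emph{Two-sided.} By Lemma~\ref{six} a finite model is represented by some $<_1,<_2$. Given any such pair, list the worlds in increasing $<_1$-order, and then again in decreasing $<_2$-order. Give each world the block consisting of its two positions. The first position of a set of worlds belongs to its $<_1$-least member, and the last to its $<_2$-least member. So the frame is a minor of the two-sided reading.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{four}]
An axiom sound for $\rho$ holds in all finite models of $T_\rho$, by Lemmas~\ref{minors} and~\ref{finitemodels}. The minors of an arbitrary model of $T_\rho$ are finite models of $T_\rho$, so the axiom holds in all models. Conversely, $T_\rho$ is sound for $\rho$. So its consequences are exactly the axioms sound for $\rho$.

By Theorem~\ref{main}, these four sets of consequences are non-explosive, and every non-explosive system including 5(b) lies in one of them. It remains to see that none contains another.

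Suppose that $T_\rho$ is sound for the reading $\sigma$. Then $\sigma$ on $[4]$ is a model of $T_\rho$ in which $i\succ j$ iff $i<j$. By the description of the finite models, the only such model is $\rho$ on $[4]$. By Lemma~\ref{eight}, the four readings have $(\chi(2),\chi(3))$ equal to $(0,0)$, $(1,1)$, $(-1,1)$ and $(0,1)$, so they differ on $[4]$. Hence $\rho=\sigma$.
\end{proof}

\begin{lemma}\label{tablelemma}
Table~\ref{table} is correct.
\end{lemma}
\begin{proof}
Axioms 5(a) and 5(b) are built into Definition~\ref{readings}. Each of the four defining conditions is preserved under intersection, which gives 5(c$^-$). Except under the pessimistic reading, every obligation contains the best world of its context, which gives 5(c). Except under the optimistic reading, every violable obligation omits the worst world, which gives (V).

The best world of $Y\cup Z$ is the best world of $Y$ or of $Z$, and likewise for the worst. This gives the positive entries for 5(f) and (F). If $\emptyset\neq X\subseteq Z$, the best world of $Z$ lies in $Z\setminus X$ or is the best world of $X$. This gives 5(d) for the optimistic reading.

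Under the strict reading, $Y\in\ob(X)$ says that $X\cap Y$ is a nonempty initial segment of $X$. Initial segments restrict to initial segments of subsets, which gives 5(e). In 5(g), the set $X\cap Y\cap Z$ is therefore an initial segment of $X\cap Y$, and hence of $X$.

For the negative entries we use the following instances.
\begin{itemize}
\item 5(c): pessimistically, $\{1\},\{2\}\in\ob([3])$.
\item (V): optimistically, $\{1,2\},\{1,3\}\in\ob([3])$.
\item (F): strictly, $\{1,3\}$ is obligatory in $\{1,2\}$ and in $\{3,4\}$, but not in $[4]$.
\item 5(d) and 5(f): under every reading, $\{1\}\in\ob(\{1,2\})$, and $\{1,3\}$ is obligatory in $\{1,2\}$ and in $\{3\}$. Either axiom yields $\{1,3\}\in\ob([3])$, which holds only optimistically.
\item 5(e) and 5(g): under the three non-strict readings, $\{1,3\}\in\ob([4])$ and $[4]\in\ob(\{2,3\})$. Either axiom yields $\{1,3\}\in\ob(\{2,3\})$, which is false.\qedhere
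\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{published}]
Parts 2 and 3 follow from Theorems~\ref{main} and~\ref{four} and Lemma~\ref{tablelemma}.

For part 1, a subset omitting both 5(d) and 5(f) is sound for the strict reading. A subset omitting both 5(e) and 5(g) is sound for the optimistic reading.

Suppose that any other subset had a faithful model on $[3]$. The premises of the instances of 5(d) and 5(f) above are strict obligations, so $\{1,3\}\in\ob([3])$. Also $[3]\in\ob(\{2,3\})$ is a strict obligation. Either 5(e) or 5(g) now gives $\{1,3\}\in\ob(\{2,3\})$. Together with the strict obligation $\{2\}\in\ob(\{2,3\})$, this is a dilemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{np}]
By Theorem~\ref{main}, a certificate of explosion consists of one counterexample to some axiom for each reading. We show that the counterexamples can be small.

Suppose that an axiom with $k\ge1$ atomic formulas fails under some assignment, for some reading on a scale. For each false equation $s=t$, mark one world in the symmetric difference of its sides. For each formula $s\in\ob(t)$, mark the best and worst worlds of $t\cap s$ and of $t\setminus s$, where these sets are nonempty. If nothing has been marked, mark any world.

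Restrict the scale and the assignment to the at most $4k$ marked worlds. Restriction commutes with the term operations, and every atomic formula keeps its truth value. So the axiom still fails, and this can be checked in polynomial time. Thus the problem is in NP.

For hardness, translate a propositional formula $\psi$ into a term $t_\psi$. Replace each variable $p_i$ by $X\cap P_i$, and replace $\wedge,\vee,\neg$ by $\cap$, $\cup$ and complement relative to $X$. If $\psi$ is unsatisfiable, the axiom $t_\psi=\emptyset$ holds in every frame. If $\psi$ is satisfiable, it holds in none. So the system consisting of this axiom and 5(b) explodes exactly when $\psi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limits}]
A scale carries only finitely many frames, so the union of a chain of non-explosive systems is non-explosive. In each setting, every non-explosive system therefore extends to a maximal one. There are only countably many axioms. So it suffices to find non-explosive systems $T_L$, for $L\subseteq\{2,3,\dots\}$, any two of which have an explosive union.

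We define a frame $\ob_L$ on each scale, and let $T_L$ consist of all axioms true in these frames.
\begin{enumerate}[(i)]
\item Start with the strict reading. Add $Y\in\ob_L(X)$ whenever $Y\not\subseteq X$ and the sets $A=X\cap Y$ and $B=X\setminus Y$ are nonempty, with $\min A<\min B$ and $\alt(A,B)\in L$.
\item Do the same, with the condition $X=W$ in place of $Y\not\subseteq X$.
\item For $X\neq\emptyset$, put $Y\in\ob_L(X)$ iff either $X\cap Y=\{\min X\}$, or $X\subseteq Y$ and $|X|\in L$. Put $\ob_L(\emptyset)=\emptyset$.
\end{enumerate}
Each frame satisfies the oughts admitted in its setting. It is contained in the optimistic reading, so it has no dilemma. In (ii) and (iii) it satisfies 5(b). Thus $T_L$ is a non-explosive system of the required kind.

Let $m\in L\setminus L'$. Let $\theta_k$ say that $S_1,\dots,S_k$ are disjoint and nonempty, with $S_i\in\ob(S_i\cup S_j)$ for all $i<j$. Let $U$ be the union of the $S_i$ with $i\le m+1$ odd, and put $X_k=S_1\cup\dots\cup S_k$. Consider the following hypotheses and conclusions.
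\begin{center}
\begin{tabular}{lll}
\toprule
 & hypothesis & conclusion\\
\midrule
(i) & $\theta_{m+2}$ & $U\cup S_{m+2}\in\ob(X_{m+1})$\\
(ii) & $\theta_{m+1}$ and $X_{m+1}=W$ & $U\in\ob(X_{m+1})$\\
(iii) & $\theta_{m+1}$ & $X_m\in\ob(X_m)$\\
\bottomrule
\end{tabular}
\end{center}
In the frames of (i) and (ii), the hypothesis forces the $S_i$ to be a block sequence. In those of (iii), it forces $S_1,\dots,S_m$ to be singletons. Hence $T_L$ says that the hypothesis implies the conclusion, while $T_{L'}$ says that it implies the negation of the conclusion.

The admitted oughts make the hypothesis true for $S_i=\{i\}$, on $[m+2]$ in case (i) and on $[m+1]$ in the other cases. So $T_L\cup T_{L'}$ explodes.
\end{proof}

\end{document}
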